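# The cost of cofactor monotonicity in three-dimensional symmetric polyconvex neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric polyconvex neural networks (SPCNNs) obtain their monotonicity from negative semidefinite cofactor weights, and they are universal if the depth may grow. We quantify what this weight restriction costs in the general three-dimensional architecture, without isotropic reduction. The decisive quantity is the product $N$ of the group sizes of the layers, so that $N=2^k$ for $k$ pairwise layers. Our lower bounds hold for all widths, all convex non-decreasing activations, and any number of additional layers with scalar activations. For an explicit family of energies $F_\rho$, $0\le\rho\le1$, approximation is possible exactly when $\rho\le\frac N\pi\sin\frac\pi N$, whereas one hidden ReLU layer suffices without the restriction. The restriction can also increase the number of neurons exponentially. Over normalized energies, the worst-case error has the exact order $1/N$ if the activation may be adapted to the energy. With pairwise maxima, the worst-case depth for accuracy $\tau$ lies between $\log_2\frac1\tau$ and $3\log_2\frac1\tau$, up to additive constants. Finally, for every non-convex double well with well-ordered quadratic phases, the symmetric polyconvex envelope has error at least $c/N^2$ on sufficiently large balls.

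## 1 Introduction

In small-strain elasticity, symmetric polyconvex energies serve both as constitutive models with an existence theory and as lower bounds for relaxed energies. In three dimensions, they are the convex functions of the strain and its cofactor that are non-increasing in the cofactor [8]. Monotonicity here refers to the order of positive semidefinite matrices.

Gammer [11] built this structure into input-convex neural networks (ICNNs) [2] by requiring every cofactor weight to be negative semidefinite. He showed that ReLU activations then cannot approximate all representers, and he recovered universality with pairwise maxima. In his proof, the depth grows with the accuracy, while his count of affine pieces shows that a single wide layer is already very rich. It is therefore natural to ask whether width, better activations, or larger groups of neurons give universality at a fixed depth.

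Here, we show that no fixed choice of depth and group sizes does. We call the product $N$ of the group sizes the *branching number*, and prove that every SPCNN satisfies an order inequality that depends only on $N$. This has four consequences.

First, there is an exact threshold. For an explicit family of energies $F_\rho$, the distance to the networks of branching number $N$ is comparable to the positive part of $\rho-\frac N\pi\sin\frac\pi N$ (Thm. 3.4). In particular, every additional pairwise layer makes new energies approximable.

Second, the obstruction comes from the weight restriction. Unrestricted ICNNs with one hidden ReLU layer and monotone output approximate every $F_\rho$. Moreover, some monotone functions that need at most $4k$ neurons without the restriction need at least $2^k$ with it (Thm. 3.5). For the componentwise order and maxout activations, no such gap exists [12].

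Third, the worst-case error over normalized energies is of order $1/N$ when the activation may depend on the energy (Thm. 3.7). For the energy $-\lambda_{\min}(\operatorname{cof}\varepsilon)$, no choice of widths and activations improves on a plain maximum of $N$ linear functions of the cofactor by more than a constant factor.

Fourth, the obstruction occurs in relaxation. It is triggered by laminates whose shear plane rotates with the strain (Thm. 4.1), and such laminates are present in the envelope of every non-convex double well with well-ordered quadratic phases (Thm. 4.3).

All results concern the three-dimensional architecture with matrix inputs. They do not apply to the planar architecture or to the eigenvalue-based isotropic architectures of [11].

Section 2 collects the required facts, reviews related lower bounds, and defines the networks. Section 3 proves the order inequality and the first three consequences. Section 4 treats envelopes.

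## 2 Preliminaries

We write $\mathcal S=\mathbb R^{3\times3}_{\rm Sym}$, with Frobenius product $\xi:\eta$, norm $|\cdot|$, and identity $\mathbb I$. The notation $\xi\le\eta$ means that $\eta-\xi$ is positive semidefinite. Closed balls in $\mathcal S$ are denoted by $B_r(\varepsilon)$, and $B_r=B_r(0)$. For a unit vector $\nu\in\mathbb S^2$, we set $P_\nu=\nu\otimes\nu$. The sphere carries its normalized area measure, under which $\psi\mapsto|\nu\cdot\psi|$ is uniformly distributed on $[0,1]$.

### 2.1 Symmetric polyconvexity and supporting functions

The cofactor map is homogeneous quadratic. If $\varepsilon$ has eigenvalues $x_1,x_2,x_3$, then $\operatorname{cof}\varepsilon$ has the same eigenvectors and the eigenvalues $x_2x_3,x_1x_3,x_1x_2$. These have modulus at most $\frac12|\varepsilon|^2$, and $|\operatorname{cof}\varepsilon|\le|\varepsilon|^2/\sqrt3$. For $\varepsilon,D\in\mathcal S$ and every orthonormal basis $(a,b,\psi)$,

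$$\tfrac12\bigl(\operatorname{cof}(\varepsilon+D)+\operatorname{cof}(\varepsilon-D)\bigr)=\operatorname{cof}\varepsilon+\operatorname{cof}D,\qquad \operatorname{cof}(P_a-P_b)=-P_\psi.\tag{1}$$

A function $F\colon\mathcal S\to\mathbb R$ is *symmetric polyconvex* if $Y\mapsto F(\frac12(Y+Y^T))$ is polyconvex on $\mathbb R^{3\times3}$. We use the characterization by Boussaid, Kreisbeck and Schlömerkemper.

**Theorem 2.1** ([8]). *A function $F\colon\mathcal S\to\mathbb R$ is symmetric polyconvex if and only if $F(\varepsilon)=G(\varepsilon,\operatorname{cof}\varepsilon)$ for a convex $G\colon\mathcal S\times\mathcal S\to\mathbb R$ that is non-increasing in its second argument.*

Such a $G$ is called a *representer*. For $W\colon\mathcal S\to\mathbb R$ bounded from below, the envelope $W^{\rm spc}$ is the largest symmetric polyconvex function below $W$, cf. [9, 11].

**Lemma 2.2.** *Let $G$ be a representer of $F$, and let $|F|\le M$ on $B_r(\zeta)$. Let $L(\xi,\eta)=\alpha:\xi-A:\eta+b$ be a supporting affine function of $G$ at $(\zeta,\operatorname{cof}\zeta)$. Then there is $\sigma\in\mathcal S$ with*

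$$F(\varepsilon)\ge L(\varepsilon,\operatorname{cof}\varepsilon)=F(\zeta)+\sigma:(\varepsilon-\zeta)-A:\operatorname{cof}(\varepsilon-\zeta)\quad\text{for all }\varepsilon\in\mathcal S.\tag{2}$$

*Moreover, $0\le A\le4Mr^{-2}\,\mathbb I$, $|\sigma|\le6M/r$, and $|A:\operatorname{cof}D|\le4Mr^{-2}|D|^2$ for all $D\in\mathcal S$.*

*Proof.* Expanding the cofactor around $\zeta$ gives (2), and the monotonicity of $G$ gives $A\ge0$. Given $\psi\in\mathbb S^2$, complete it to an orthonormal basis $(a,b,\psi)$ and average (2) over $\varepsilon=\zeta\pm\frac r{\sqrt2}(P_a-P_b)$. By (1), we obtain $\frac{r^2}2\,\psi\cdot A\psi\le2M$. Hence $|A|\le4\sqrt3Mr^{-2}$, which yields the bound on $A:\operatorname{cof}D$. If $\sigma\ne0$, inserting $\varepsilon=\zeta+r\sigma/|\sigma|$ in (2) gives $r|\sigma|\le2M+4M$. ∎

### 2.2 Overview of the literature on lower bounds for convex networks

The closest result is the ReLU order inequality in [11, Lemma 3.1, Example 3.2], which concerns branching number one. For the componentwise order, Bakaev, Brunck, Hertrich, Reichman and Yehudayoff [3] showed by a related argument that monotone ReLU networks cannot approximate the maximum of two numbers. Non-expressivity results of a different kind, for invariant-based finite-strain models, are given in [17].

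For ICNNs with pairwise maxima, Valerdi [16] proved that exact representation can require arbitrarily large depth in a fixed dimension. Approximate versions for the simplex in $\mathbb R^n$, at depths below $\lceil\log_2(n+1)\rceil$, are proved in [4, 5]. These two works track a quantity that sums do not increase and maxima at most double, and our induction follows the same pattern. In contrast to them, we obtain quantitative bounds at every depth and for arbitrary activations. Our threshold energies are also limits of depth-one networks in their model, so no lower bound for unrestricted ICNNs can detect them.

Hertrich and Loho [12, Prop. 3.2] proved that a maxout ICNN with componentwise monotone output can be converted into a network of the same size with nonnegative weights. Thm. 3.5 shows that the analogue for the semidefinite order fails. Its small unrestricted network is a polygonal version of the width-two approximation of $x^2$ by Hundrieser, Kong and Schmidt-Hieber [13]; see also the lifts of regular polygons in [6].

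Finally, our threshold $2/\pi$ for $N=2$ also appears in the matrix cube theorem [7]. The need for unbounded $N$ resembles the need for unbounded classical communication in the simulation of quantum steering [15]. We do not use these two results.

### 2.3 Networks and their branching number

**Definition 2.3.** Let $k\ge0$, and fix widths $n_1,\dots,n_k\ge1$, $n_0=n_{k+1}=1$, and group sizes $m_0,\dots,m_k\ge1$. For $\xi,\eta\in\mathcal S$, set $z_0=0$ and

$$y_{ijl}=w_{ijl}\cdot z_i+\alpha_{ijl}:\xi-A_{ijl}:\eta+b_{ijl},\qquad (z_{i+1})_j=g_{ij}(y_{ij1},\dots,y_{ijm_i})$$

for $0\le i\le k$, $1\le j\le n_{i+1}$, $1\le l\le m_i$. Here $w_{ijl}\in[0,\infty)^{n_i}$, $\alpha_{ijl},A_{ijl}\in\mathcal S$, $b_{ijl}\in\mathbb R$, and each $g_{ij}\colon\mathbb R^{m_i}\to\mathbb R$ is convex and non-decreasing in every argument. We call this scheme an *unrestricted ICNN*, and an *SPCNN* if all $A_{ijl}\ge0$.

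The *neurons* are the $y_{ijl}$, and the *branching number* is $m_0m_1\cdots m_k$. The *lifted output* is $\mathcal F_{\rm lift}(\xi,\eta)=z_{k+1}$, and the *output* is $\mathcal F(\varepsilon)=\mathcal F_{\rm lift}(\varepsilon,\operatorname{cof}\varepsilon)$. A *max-network of depth $k$* has $k$ layers of pairwise maxima followed by a linear output, i.e., $m_k=1$ and $g_{k1}=\mathrm{id}$.

By induction over the layers, the lifted output of an SPCNN is a representer of its output. The networks of [11, Def. 3.4] with $k$ hidden layers have branching number $2^{k+1}$, or $2^k$ if the output layer is linear. Layers with scalar activations, such as ReLU or softplus, do not contribute to the branching number.

For a compact set $U\subset\mathcal S$, we define

$$E_N(F;U)=\inf\Bigl\{\sup_U|F-\mathcal F|\ \Big|\ \mathcal F\text{ is the output of an SPCNN of branching number at most }N\Bigr\}.$$

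The same infimum over SPCNNs that are max-networks of depth $k$ is denoted by $E^{\max}_k(F;U)$, so $E_{2^k}\le E_k^{\max}$. We omit $U$ if $U=B_1$.

**Remark 2.4.** (i) Consider a nonnegative linear combination of maxima, each of at most $N$ functions $\alpha:\xi-A:\eta+b$ with $A\ge0$. It is the lifted output of an SPCNN of branching number $N$. If $N=2^k$, parallel binary trees realize it as a max-network of depth $k$.

(ii) The lifted output of an SPCNN with $N$ neurons is a convex non-decreasing function of the $N$ terms $\alpha_{ijl}:\xi-A_{ijl}:\eta+b_{ijl}$. It can thus be regarded as a single activation of group size $N$. Consequently, lower bounds for $E_N$ also apply to all SPCNNs with at most $N$ neurons.

## 3 Approximation limits of SPCNNs

### 3.1 An order inequality for arbitrary activations

The idea is to compare every activation with its chord between two ordered cofactor inputs. Let $\mathcal U_N$ be the set of finite convex combinations of the functions

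$$X\mapsto\max_{1\le i\le N}\operatorname{ReLU}(\nu_i\cdot X\nu_i),\qquad\nu_1,\dots,\nu_N\in\mathbb S^2.\tag{3}$$

These sets increase with $N$. Every $u\in\mathcal U_N$ is positively homogeneous and satisfies $0\le u(X)\le1$ for $X\le\mathbb I$.

**Lemma 3.1** (Chord inequality). *Consider an SPCNN of branching number at most $N$. Let $\xi_0,\eta_0\in\mathcal S$, $s>0$, and $\varphi(X)=\mathcal F_{\rm lift}(\xi_0,\eta_0-sX)$. Then $\varphi(\mathbb I)\ge\varphi(0)$, and there is $u\in\mathcal U_N$ such that*

$$\varphi(X)\le\varphi(0)+\bigl(\varphi(\mathbb I)-\varphi(0)\bigr)\,u(X)\quad\text{for all }X\le\mathbb I.\tag{$*$}$$

*Proof.* Call a function $\varphi\colon\mathcal S\to\mathbb R$ *$N$-dominated* if it has the two asserted properties. Since $\mathcal U_N$ is convex, nonnegative linear combinations of $N$-dominated functions are $N$-dominated. Constants and the functions $X\mapsto\nu\cdot X\nu$ are $1$-dominated. By the spectral theorem, so is $X\mapsto\alpha:\xi_0-A:(\eta_0-sX)+b$ whenever $A\ge0$.

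By induction over the layers, it remains to prove the following. If $\varphi_1,\dots,\varphi_m$ are $N$-dominated and $g\colon\mathbb R^m\to\mathbb R$ is convex and non-decreasing, then $\varphi=g(\varphi_1,\dots,\varphi_m)$ is $mN$-dominated.

Let $u_l=\sum_jc_{lj}u_{lj}$ be the element of $\mathcal U_N$ belonging to $\varphi_l$, written as a convex combination of functions of the form (3). Then

$$u:=\sum_{j_1,\dots,j_m}c_{1j_1}\cdots c_{mj_m}\max\{u_{1j_1},\dots,u_{mj_m}\}$$

lies in $\mathcal U_{mN}$, and $u\ge u_l$ for every $l$. Put $p=(\varphi_l(0))_l$ and $q=(\varphi_l(\mathbb I))_l$. Since $q\ge p$ componentwise, we have $\varphi(\mathbb I)\ge\varphi(0)$, and $\varphi_l(X)\le p_l+(q_l-p_l)u(X)$ for $X\le\mathbb I$. As $u(X)\in[0,1]$, monotonicity and convexity of $g$ give

$$\varphi(X)\le g\bigl((1-u(X))p+u(X)q\bigr)\le(1-u(X))\,\varphi(0)+u(X)\,\varphi(\mathbb I).\qquad∎$$

Accuracy of the output constrains $\mathcal F_{\rm lift}$ directly only at the points $(\varepsilon,\operatorname{cof}\varepsilon)$. We therefore transfer $(*)$ to strains in the unit ball. Let $\mathcal D=\{A\in\mathcal S\mid A\ge0,\ \operatorname{tr}A=1\}$. For a nonempty compact set $K\subset\mathcal D$, the energy

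$$F^K(\varepsilon)=\max_{A\in K}\,(-A:\operatorname{cof}\varepsilon)$$

is symmetric polyconvex by Thm. 2.1.

**Lemma 3.2.** *Suppose that an SPCNN of branching number at most $N$ satisfies $|\mathcal F-F^K|\le\tau$ on $B_1$. Then there is $u\in\mathcal U_N$ such that*

$$\max_{A\in K}\psi\cdot A\psi\le u(P_\psi)+72\tau\quad\text{for all }\psi\in\mathbb S^2.$$

*Proof.* Take $u$ from Lemma 3.1 with $\xi_0=\frac13\mathbb I$, $\eta_0=\operatorname{cof}\xi_0=\frac19\mathbb I$ and $s=\frac19$. Write $P=P_\psi$. The strain $\varepsilon=\frac16(\mathbb I+P)$ has the cofactor $\frac1{18}\mathbb I-\frac1{36}P$. Therefore

$$(\varepsilon,\operatorname{cof}\varepsilon)=\tfrac12\bigl(\tfrac13P,0\bigr)+\tfrac12\bigl(\xi_0,\eta_0-\tfrac s2P\bigr),\qquad(\xi_0,\eta_0-s\mathbb I)=\tfrac13\sum_{i=1}^3(P_{e_i},0).$$

Matrices of rank one have vanishing cofactor. Thus the convexity of $\mathcal F_{\rm lift}$ and $(*)$ with $X=\frac12P$ yield

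$$\mathcal F(\varepsilon)\le\frac12\,\mathcal F\bigl(\tfrac13P\bigr)+\frac{2-u(P)}4\,\mathcal F\bigl(\tfrac13\mathbb I\bigr)+\frac{u(P)}{12}\sum_{i=1}^3\mathcal F(P_{e_i}).$$

All these strains lie in $B_1$, and the right-hand side is a convex combination. Hence $F^K$ satisfies the same inequality up to $2\tau$. Now $F^K$ vanishes on matrices of rank one, and $F^K(\frac13\mathbb I)=-\frac19$. We obtain

$$-\frac1{18}+\frac1{36}\max_{A\in K}A:P\le-\frac{2-u(P)}{36}+2\tau,$$

which is the claim. ∎

We will average this estimate over $\psi$. Set

$$\psi_\theta=\bigl(\cos\tfrac\theta2,\sin\tfrac\theta2,0\bigr),\qquad\rho_N=\frac N\pi\sin\frac\pi N.$$

The sequence $\rho_N$ is strictly increasing, with $\rho_1=0$, $\rho_2=2/\pi$, and $0<1-\rho_N\le\pi^2/(6N^2)$.

**Lemma 3.3.** *Every $u\in\mathcal U_N$ satisfies*

$$\frac1{2\pi}\int_0^{2\pi}u(P_{\psi_\theta})\,\mathrm d\theta\le\frac{1+\rho_N}2,\qquad\int_{\mathbb S^2}u(P_\psi)\,\mathrm d\psi\le1-\frac2{3N}.$$

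*Proof.* We may assume that $u$ has the form (3), so $u(P_\psi)=\max_i(\nu_i\cdot\psi)^2$.

Projecting $\nu_i$ onto $e_3^\perp$, we find angles $\theta_i$ with $(\nu_i\cdot\psi_\theta)^2\le\frac12(1+\cos(\theta-\theta_i))$. Let $d\in[0,\pi]$ be the distance in $\mathbb R/2\pi\mathbb Z$ from a uniformly distributed $\theta$ to the nearest $\theta_i$. The probability of $d\le x$ is at most $Nx/\pi$, so $d$ stochastically dominates the uniform distribution on $[0,\pi/N]$. The mean of $\cos d$ is therefore at most $\frac N\pi\int_0^{\pi/N}\cos x\,\mathrm dx=\rho_N$.

On the sphere, put $d=1-\max_i|\nu_i\cdot\psi|$. The probability of $d\le x$ is at most $Nx$. Hence the mean of $(1-d)^2$ is at most

$$N\int_0^{1/N}(1-x)^2\,\mathrm dx=1-\frac1N+\frac1{3N^2}\le1-\frac2{3N}.\qquad∎$$

### 3.2 Exact thresholds and comparison with unrestricted ICNNs

For $\eta\in\mathcal S$, let

$$t(\eta)=\tfrac12(\eta_{11}+\eta_{22}),\qquad v(\eta)=\bigl(\tfrac12(\eta_{11}-\eta_{22}),\,\eta_{12}\bigr),\qquad\ell_\theta(\eta)=-v(\eta)\cdot(\cos\theta,\sin\theta).$$

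Then $-P_{\psi_\theta}:\eta=-t(\eta)+\ell_\theta(\eta)$. For $0\le\rho\le1$, consider the transversely isotropic energy

$$F_\rho(\varepsilon)=-t(\operatorname{cof}\varepsilon)+\rho\,|v(\operatorname{cof}\varepsilon)|.$$

It equals $F^K$ for $K=\{\frac{1-\rho}2\operatorname{diag}(1,1,0)+\rho P_{\psi_\theta}\mid\theta\in\mathbb R\}$, so it is symmetric polyconvex. We also need the functions

$$h_{n,\theta}=\max_{0\le j<n}\ell_{\theta+2\pi j/n}.$$

**Theorem 3.4** (Exact threshold). *For all $N\ge1$ and $0\le\rho\le1$,*

$$\frac1{144}\operatorname{ReLU}(\rho-\rho_N)\le E_N(F_\rho)\le\frac12\operatorname{ReLU}(\rho-\rho_N).$$

*For $N=2^k$, the same bounds hold for $E_k^{\max}(F_\rho)$.*

*Proof.* For the above set $K$ and every $\theta$, we have $\max_{A\in K}\psi_\theta\cdot A\psi_\theta=\frac{1+\rho}2$. If a network has error $\tau$, Lemmas 3.2 and 3.3 give $\frac{1+\rho}2\le\frac{1+\rho_N}2+72\tau$. This is the lower bound.

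Conversely, $-t+h_{N,\theta}$ is a maximum of $N$ functions $\eta\mapsto-P_\nu:\eta$. Its mean over $\theta$ is $-t+\rho_N|v|$, and the Riemann sums for this mean converge uniformly on bounded sets. By Remark 2.4(i), $F_{\rho_N}$ is a uniform limit on $B_1$ of admissible outputs. The same holds for $\rho<\rho_N$, by taking convex combinations with $F_0$. For $\rho>\rho_N$, note that $|v(\eta)|$ is half the eigenvalue gap of the upper left $2\times2$ block of $\eta$. Thus $|v(\operatorname{cof}\varepsilon)|\le\frac12$ and $|F_\rho-F_{\rho_N}|\le\frac12(\rho-\rho_N)$ on $B_1$. ∎

For $\rho=\rho_{2^{k+1}}$, the energy $F_\rho$ is thus a limit of max-networks of depth $k+1$. It has positive distance from all SPCNNs with $k$ pairwise layers and arbitrarily many scalar layers. The next result shows that the weight restriction is responsible.

**Theorem 3.5** (Cost of the weight restriction). *Let $k\ge2$ and $n=2^k$. The convex, non-increasing function $G_n=-t+h_{n,0}$ is the lifted output of*

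*(i) an unrestricted ICNN with one hidden layer of $n/2$ ReLU neurons and a linear output, and of*

*(ii) an unrestricted max-network with at most $4k$ neurons.*

*If $N<n$, every SPCNN with branching number at most $N$, or with at most $N$ neurons, satisfies*

$$\sup_{\varepsilon\in B_1}|\mathcal F(\varepsilon)-G_n(\operatorname{cof}\varepsilon)|\ge\frac{\rho_n-\rho_N}{144}>0.$$

*Proof.* (i) As a function of $-v$, $h_{n,0}$ is the support function of a regular $n$-gon. This polygon is centrally symmetric, hence a Minkowski sum of $n/2$ centered segments. Thus $h_{n,0}$ is a sum of $n/2$ absolute values of linear forms, and $|x|=2\operatorname{ReLU}(x)-x$.

(ii) For $m\ge2$, let $p_m=h_{m,0}$ and $q_m=h_{m,\pi/m}$. Both $p_2$ and $q_2$ are maxima of two linear forms. We claim that

$$p_{2m}=\max\{p_m,q_m\},\qquad q_{2m}=\frac{p_m+q_m}{2\cos\frac\pi{2m}}.$$

The first identity is immediate. For the second, fix $\eta$ and write $\ell_\theta=|v|\cos(\theta-\phi)$ with $\frac{j\pi}m\le\phi\le\frac{(j+1)\pi}m$. Then

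$$p_m+q_m=\ell_{j\pi/m}+\ell_{(j+1)\pi/m}=2\cos\tfrac\pi{2m}\;\ell_{(2j+1)\pi/(2m)}.$$

Since $\frac{(2j+1)\pi}{2m}$ is an odd multiple of $\frac\pi{2m}$ nearest to $\phi$, the claim follows. Using $x=\max\{x,x\}$, each doubling takes one layer of four neurons. The last doubling needs only two neurons, and one output neuron adds $-t$.

Finally, $G_n\circ\operatorname{cof}=F^K$ for $K=\{P_{\psi_{2\pi j/n}}\mid0\le j<n\}$. The mean over $\theta$ of $\max_{A\in K}\psi_\theta\cdot A\psi_\theta$ is $\frac{1+\rho_n}2$. The lower bound follows from Lemmas 3.2 and 3.3 and Remark 2.4(ii). ∎

As $n\to\infty$, the non-increasing functions $-t+\rho h_{n,0}$ converge locally uniformly to $-t+\rho|v|$. So every $F_\rho$ is a limit of unrestricted one-hidden-layer ReLU networks whose outputs are symmetric polyconvex.

### 3.3 The optimal rate of universal approximation

Let $\mathcal K$ be the set of symmetric polyconvex energies with $|F|\le1$ on $B_2$. The network classes are invariant under positive scalings of strain and energy. Hence every approximation problem on a compact set can be reduced to one for an element of $\mathcal K$ on $B_1$.

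**Lemma 3.6.** *For every $n\ge1$ there are $\nu_1,\dots,\nu_n\in\mathbb S^2$ such that*

$$0\le\lambda_{\max}(X)-\max_i\nu_i\cdot X\nu_i\le\frac8n\bigl(\lambda_{\max}(X)-\lambda_{\min}(X)\bigr)\quad\text{for all }X\in\mathcal S.\tag{4}$$

*Every $A\in\mathcal D$ has distance at most $8\sqrt2/n$ from the convex hull of the $P_{\nu_i}$.*

*Proof.* Choose $\beta\in(0,\frac\pi2]$ with $1-\cos\beta=\frac1n$. Take a maximal family of lines $\mathbb R\nu_i$ with pairwise angles greater than $2\beta$. The double caps of radius $\beta$ around them are disjoint and have area $\frac1n$ each. So there are at most $n$ lines, and we repeat vectors if necessary. By maximality, every $\psi\in\mathbb S^2$ makes an angle of at most $2\beta$ with some line. For this line, $1-(\nu_i\cdot\psi)^2\le4\sin^2\beta\le\frac8n$. Taking for $\psi$ an eigenvector for $\lambda_{\max}(X)$ proves (4).

The middle term of (4) is the difference of the support functions of $\mathcal D$ and of the convex hull. Since $\lambda_{\max}(X)-\lambda_{\min}(X)\le\sqrt2|X|$, the second assertion follows. ∎

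**Theorem 3.7** (Rates). *Let $N\ge1$ and $k\ge0$.*

*(i) The isotropic symmetric polyconvex energy $F_*(\varepsilon)=-\lambda_{\min}(\operatorname{cof}\varepsilon)$ satisfies*

$$\frac1{108N}\le E_N(F_*)\le\frac8N,\qquad\frac{2^{-k}}{108}\le E_k^{\max}(F_*)\le8\cdot2^{-k}.$$

*(ii) In the worst case,*

$$\frac1{216N}\le\sup_{F\in\mathcal K}E_N(F)\le\frac{86}N,\qquad\frac{2^{-k}}{216}\le\sup_{F\in\mathcal K}E_k^{\max}(F)\le5400\cdot2^{-k/3}.$$

*Proof.* (i) We have $F_*=F^{\mathcal D}$ and $\max_{A\in\mathcal D}\psi\cdot A\psi=1$. If a network has error $\tau$, Lemmas 3.2 and 3.3 give $\frac2{3N}\le72\tau$. For the upper bounds, use Remark 2.4(i) and (4) with $X=-\operatorname{cof}\varepsilon$, whose eigenvalues lie in $[-\frac12,\frac12]$ for $\varepsilon\in B_1$.

(ii) The lower bounds follow from $\frac12F_*\in\mathcal K$. Now let $F\in\mathcal K$. For each $\zeta\in B_1$, choose $L_\zeta,\sigma_\zeta,A_\zeta$ as in Lemma 2.2 with $M=r=1$.

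For max-networks, we adapt Dudley's argument for polytopal approximation [10]. Put $\Gamma(\varepsilon,\zeta)=F(\varepsilon)-L_\zeta(\varepsilon,\operatorname{cof}\varepsilon)\ge0$ and $\omega_\zeta=\sigma_\zeta+9\zeta$. For $\varepsilon,\zeta\in B_1$,

$$\begin{aligned}\Gamma(\varepsilon,\zeta)+\Gamma(\zeta,\varepsilon)&=(\sigma_\varepsilon-\sigma_\zeta):(\varepsilon-\zeta)+(A_\varepsilon+A_\zeta):\operatorname{cof}(\varepsilon-\zeta)\\&\le(\omega_\varepsilon-\omega_\zeta):(\varepsilon-\zeta)-|\varepsilon-\zeta|^2\le\tfrac14|\omega_\varepsilon-\omega_\zeta|^2.\end{aligned}$$

In orthonormal coordinates, all $\omega_\zeta$ lie in $[-15,15]^6$. Divide this cube into $q^6$ equal cubes. For each of them that contains some $\omega_\zeta$, select one such $\zeta$. The resulting set $J$ has at most $q^6$ elements, and

$$0\le F(\varepsilon)-\max_{\zeta\in J}L_\zeta(\varepsilon,\operatorname{cof}\varepsilon)\le1350\,q^{-2}\quad\text{on }B_1.\tag{5}$$

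The choice $q=\lfloor2^{k/6}\rfloor\ge\frac122^{k/6}$ proves the bound for $E_k^{\max}$.

For $E_N$, the zero network suffices if $N\le86$. Otherwise, apply Lemma 3.6 with $n=N-7$. Since $\operatorname{tr}A_\zeta\le12$, there is a nonnegative combination $A_\zeta'$ of the $P_{\nu_i}$ with $|A_\zeta-A_\zeta'|\le96\sqrt2/n$. Let $L_\zeta'$ arise from $L_\zeta$ by replacing $A_\zeta$ with $A'_\zeta$. On $B_1$, this changes the maximum in (5) by at most $96\sqrt2/(\sqrt3n)\le79/n$.

Let $Z_1,\dots,Z_6$ be a basis of $\mathcal S$ and $Z_7=-Z_1-\dots-Z_6$. Every element of $\mathcal S$ is a nonnegative combination of $Z_1,\dots,Z_7$. Therefore

$$\max_{\zeta\in J}L'_\zeta(\xi,\eta)=g(Z_1:\xi,\dots,Z_7:\xi,\,-P_{\nu_1}:\eta,\dots,-P_{\nu_n}:\eta),$$

where $g$ is a maximum of affine functions with nonnegative slopes. This is an SPCNN of branching number $N$. Letting $q\to\infty$, we conclude that $E_N(F)\le\frac{79}{N-7}\le\frac{86}N$. ∎

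## 4 Application to symmetric polyconvex envelopes

So far, the lower bounds concern specially chosen homogeneous energies. We now derive a local criterion from Lemma 3.1 and verify it for envelopes of double-well energies.

### 4.1 An obstruction from rotating laminates

Suppose that an energy is affine along a shear with plane $\psi^\perp$, as it is along a simple laminate. Then the cofactor slope of every supporting function annihilates $\psi$. If this slope is nonzero and $\psi$ varies with the strain, a network has to follow a rotating kernel.

**Theorem 4.1** (Rotating laminates). *Let $F$ be symmetric polyconvex, let $U\subset\mathcal S$ be a closed ball, and let $\varepsilon_0$ be an interior point of $U$. Assume the following.*

*(A) No affine function $\ell\colon\mathcal S\to\mathbb R$ satisfies $\ell\le F$ on $U$ and $\ell(\varepsilon_0)=F(\varepsilon_0)$.*

*(B) On an open neighborhood $V\subset\mathbb S^2$ of some $\psi_0$, there are continuous maps $\psi\mapsto\varepsilon_\psi,D_\psi\in\mathcal S$ and $\psi\mapsto d_\psi>0$ such that $\varepsilon_{\psi_0}=\varepsilon_0$, $\varepsilon_\psi\pm D_\psi\in U$, and*

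$$\operatorname{cof}D_\psi=-d_\psi P_\psi,\qquad F(\varepsilon_\psi)=\tfrac12\bigl(F(\varepsilon_\psi+D_\psi)+F(\varepsilon_\psi-D_\psi)\bigr).$$

*Then there is $c>0$ such that $E_N(F;U)\ge c/N^2$ for all $N\ge1$.*

*Proof.* We first fix constants that do not depend on the network. The convex envelope of $F|_U$ has a subgradient at the interior point $\varepsilon_0$, so by (A) it is smaller than $F$ there. Hence there is a convex combination $\varepsilon_0=\sum_jp_j\zeta_j$ of points of $U$ with

$$\delta:=F(\varepsilon_0)-\sum_jp_jF(\zeta_j)>0.$$

Choose $r>0$ with $B_{2r}(\varepsilon_0)\subset U$, and set

$$Z=\sum_jp_j\operatorname{cof}\zeta_j-\operatorname{cof}\varepsilon_0,\qquad\kappa=\frac\delta{2(1+|Z|)},\qquad s=\frac{r^2}6,\qquad M=1+\max_U|F|.$$

Let $\tau_0=\min\{1,\frac\delta{10},\frac{s\kappa}{12}\}$. After shrinking $V$ around $\psi_0$, there is $d>0$ such that, for all $\psi\in V$,

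$$d_\psi\ge d,\qquad|\varepsilon_\psi-\varepsilon_0|\le r,\qquad|F(\varepsilon_\psi)-F(\varepsilon_0)|+\frac{10M}r|\varepsilon_\psi-\varepsilon_0|\le\tau_0.$$

Now consider an SPCNN of branching number at most $N$ with error $\tau$ on $U$. We may assume $\tau\le\tau_0$, since we can take $c\le\tau_0$. Then $|\mathcal F|\le M$ on $U$. For $\psi\in V$, let $L_\psi$ be a supporting affine function of $\mathcal F_{\rm lift}$ at $(\varepsilon_\psi,\operatorname{cof}\varepsilon_\psi)$, with slope $-A_\psi$ in the second variable. Lemma 2.2, applied to $\mathcal F$ on $B_r(\varepsilon_\psi)$, gives

$$L_\psi(\varepsilon_0,\operatorname{cof}\varepsilon_0)\ge\mathcal F(\varepsilon_\psi)-\frac{10M}r|\varepsilon_\psi-\varepsilon_0|\ge\mathcal F(\varepsilon_0)-3\tau_0.\tag{6}$$

*Step 1: $A_\psi$ is small in the direction $\psi$.* Averaging (2) over $\varepsilon_\psi\pm D_\psi$ and using (B), we obtain

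$$d\,\psi\cdot A_\psi\psi\le\tfrac12\bigl(\mathcal F(\varepsilon_\psi+D_\psi)+\mathcal F(\varepsilon_\psi-D_\psi)\bigr)-\mathcal F(\varepsilon_\psi)\le2\tau.$$

*Step 2: the trace of $A_\psi$ is not small.* Since $L_\psi$ is affine and lies below $\mathcal F_{\rm lift}$,

$$\sum_jp_j\mathcal F(\zeta_j)\ge\sum_jp_jL_\psi(\zeta_j,\operatorname{cof}\zeta_j)=L_\psi(\varepsilon_0,\operatorname{cof}\varepsilon_0)-A_\psi:Z.$$

With (6), this gives $|Z|\operatorname{tr}A_\psi\ge A_\psi:Z\ge\delta-5\tau_0\ge\frac\delta2$. Hence $\operatorname{tr}A_\psi\ge\kappa$.

*Step 3: one chord inequality controls all $A_\psi$.* Consider the six strains $\varepsilon=\varepsilon_0\pm\frac r{\sqrt2}(P_{e_i}-P_{e_j})$, $i<j$, which lie in $U$. By (1), the mean of the points $(\varepsilon,\operatorname{cof}\varepsilon)$ is $(\varepsilon_0,\operatorname{cof}\varepsilon_0-s\mathbb I)$. By convexity, $\mathcal F_{\rm lift}\le M$ at this point. Lemma 3.1 thus provides $u\in\mathcal U_N$, independent of $\psi$, with

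$$\mathcal F_{\rm lift}(\varepsilon_0,\operatorname{cof}\varepsilon_0-sX)\le\mathcal F(\varepsilon_0)+2Mu(X)\quad\text{for all }X\le\mathbb I.$$

We bound the left-hand side from below by $L_\psi$ and use (6) to get

$$sA_\psi:X\le\frac{s\kappa}4+2Mu(X)\quad\text{for all }X\le\mathbb I,\ \psi\in V.\tag{7}$$

*Step 4: averaging over $\psi$.* For $\gamma>0$, insert $X_\psi=\mathbb I-\gamma^{-2}P_\psi$ in (7). By Steps 1 and 2,

$$\frac{3s\kappa}4-\frac{2s\tau}{d\gamma^2}\le2Mu(X_\psi)\quad\text{for all }\psi\in V.$$

The function $\psi\mapsto\operatorname{ReLU}(\nu\cdot X_\psi\nu)$ is at most $1$. It vanishes outside the zone $|\nu\cdot\psi|<\gamma$, whose area is at most $\gamma$. Therefore the mean of $u(X_\psi)$ over $V$ is at most $N\gamma/|V|$, where $|V|$ is the area of $V$. For $\gamma=s\kappa|V|/(8MN)$, the mean of the right-hand side is at most $s\kappa/4$. It follows that

$$\tau\ge\frac{\kappa d\gamma^2}4=\frac{d\,s^2\kappa^3|V|^2}{256M^2}\cdot\frac1{N^2}.\qquad∎$$

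The exponent $2$ in this theorem is optimal, and smoothness of the energy does not remove the obstruction.

**Example 4.2.** The energy $F_1$ of Section 3.2 is given by $F_1(\varepsilon)=-\min\{a\cdot(\operatorname{cof}\varepsilon)a\mid a\in\mathbb S^2,\ a\perp e_3\}$. It is real-analytic near $\varepsilon_0=\frac13\operatorname{diag}(2,1,1)$, because $v(\operatorname{cof}\varepsilon_0)\ne0$. Let $U\subset B_1$ be any ball of positive radius centered at $\varepsilon_0$. Condition (A) holds since $x\mapsto F_1(x\varepsilon_0)=-x^2/9$ is strictly concave.

For $\psi$ near $e_2$ and a small fixed $\mu>0$, let

$$a=\frac{\psi\times e_3}{|\psi\times e_3|},\qquad b=\psi\times a,\qquad\varepsilon_\psi=\tfrac13(\mathbb I+P_a),\qquad D_\psi=\mu(P_a-P_b).$$

For $|x|\le1$, the smallest eigenvalue of $\operatorname{cof}(\varepsilon_\psi+xD_\psi)$ is $\frac19-\frac{\mu x}3$, with eigenvector $a\perp e_3$. So $F_1$ is affine on this segment, and (B) holds. Thms. 4.1 and 3.4 give

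$$\frac{c(U)}{N^2}\le E_N(F_1;U)\le\frac{\pi^2}{12N^2}.$$

### 4.2 Relaxation of double-well energies

We consider two linearly elastic phases, one stiffer than the other, with arbitrary anisotropy and eigenstrains. A formula for the envelope is not needed. We only determine it along one family of segments, using the classical translation method (cf. [1, 14]).

**Theorem 4.3** (Double wells). *Let $W_1,W_2\colon\mathcal S\to\mathbb R$ be quadratic polynomials with Hessians $\mathbb C_1,\mathbb C_2$ such that $\mathbb C_2$ and $\mathbb C_1-\mathbb C_2$ are positive definite. Assume that $W_1(\varepsilon)<W_2(\varepsilon)$ for some $\varepsilon$, and let $W=\min\{W_1,W_2\}$. Then there are $R,c>0$ such that*

$$E_N(W^{\rm spc};B_R)\ge\frac c{N^2}\quad\text{for all }N\ge1.$$

*Proof.* We verify the assumptions of Thm. 4.1 for $F=W^{\rm spc}$. On a small open cap $V\subset\mathbb S^2$, choose a continuous orthonormal frame $(a,b,\psi)$. Put

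$$T=P_a-P_b,\qquad Q(\varepsilon)=\mu\,P_a:\operatorname{cof}\varepsilon,$$

where $\mu>0$ is so small that $W_2+Q$ is strictly convex for all $\psi\in V$. These objects, and those constructed from them below, depend continuously on $\psi$.

We first construct a common tangent of $W_1+Q$ and $W_2+Q$ whose contact points differ by a multiple of $T$. Consider the difference of Legendre transforms

$$q=(W_1+Q)^*-(W_2+Q)^*.$$

Inversion reverses the strict order of positive definite operators, so $q$ is a quadratic polynomial with a negative definite Hessian $-\mathbb H$. It is positive somewhere, since $q\le0$ would imply $W_1\ge W_2$. Let $\sigma_*$ be its maximizer, and set

$$\vartheta=\Bigl(\frac{2q(\sigma_*)}{T:\mathbb H^{-1}T}\Bigr)^{1/2}>0,\qquad\sigma=\sigma_*+\vartheta\,\mathbb H^{-1}T,\qquad\varepsilon^{(i)}=\nabla(W_i+Q)^*(\sigma).$$

Then $q(\sigma)=0$ and $\varepsilon^{(2)}-\varepsilon^{(1)}=-\nabla q(\sigma)=\vartheta T$. Consequently,

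$$\Lambda(\varepsilon)=\sigma:\varepsilon-(W_1+Q)^*(\sigma)-Q(\varepsilon)$$

satisfies $\Lambda\le W_i$, with equality at $\varepsilon^{(i)}$, for $i=1,2$. As $\Lambda$ is symmetric polyconvex,

$$\Lambda\le F\le W_i,\quad\text{with equality throughout at }\varepsilon^{(i)}.\tag{8}$$

Let $\varepsilon_\psi=\frac12(\varepsilon^{(1)}+\varepsilon^{(2)})$ and $D_\psi=\frac\vartheta2T$. By (1), $\operatorname{cof}D_\psi=-\frac{\vartheta^2}4P_\psi$ and $Q(T)=0$. So $\Lambda$ is affine between the contact points. Since $\operatorname{cof}D_\psi\le0$, Thm. 2.1 and (1) give the first inequality in

$$F(\varepsilon_\psi)\le\tfrac12\bigl(F(\varepsilon^{(1)})+F(\varepsilon^{(2)})\bigr)=\Lambda(\varepsilon_\psi)\le F(\varepsilon_\psi).\tag{9}$$

Fix $\psi_0\in V$ and put $\varepsilon_0=\varepsilon_{\psi_0}$. Choose $R$ such that both contact points for $\psi_0$ are interior points of $B_R$. After shrinking $V$, condition (B) holds with $U=B_R$.

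To prove (A), take $\psi=\psi_0$ and suppose that an affine function $\ell\le F$ on $B_R$ touches $F$ at $\varepsilon_0$. By (9), it also touches $F$ at both contact points. By (8), the smooth functions $W_i-\ell$ and $W_i-\Lambda$ then have local minima at $\varepsilon^{(i)}$. Hence $\nabla\Lambda(\varepsilon^{(1)})=\nabla\ell=\nabla\Lambda(\varepsilon^{(2)})$. Since $\nabla Q$ is linear, this means $\nabla Q(T)=0$. However, $Q(T+xP_\psi)=-\mu x$ for all $x\in\mathbb R$, a contradiction. ∎

The theorem covers the three-dimensional wells $\frac{\kappa_i}2(\operatorname{tr}\varepsilon)^2+s_i|\operatorname{dev}\varepsilon|^2+\gamma_i$ of [11, Sec. 4.2] whenever $\kappa_1>\kappa_2>0$, $s_1>s_2>0$ and $\gamma_1<\gamma_2$. This is the ordering used in the planar benchmark there. For every energy in Thm. 4.3, an SPCNN with pairwise and scalar layers needs at least $\frac12\log_2\frac1\tau-C$ pairwise layers to approximate the envelope within $\tau$ on $B_R$, whatever its width and activations. By Thm. 3.7 and scaling, a max-network of depth at most $3\log_2\frac1\tau+C$ suffices for $\tau\le1$. Here $C$ depends on $W$ and $R$.

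**Remark 4.4.** Two exponents remain open. For the envelopes in Thm. 4.3, our bounds place $E_N$ between the orders $N^{-2}$ and $N^{-1}$. For max-networks, the worst-case error over $\mathcal K$ lies between the orders $2^{-k}$ and $2^{-k/3}$, since the matching upper bound $86/N$ uses an activation adapted to the energy.
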